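# The Cost of Conditional Exactness for Covariate Adjustment with Binary Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Standardization with the influence function-based leave-one-out (IF-LOO) variance estimator of Lee et al. (2026) gives an approximate covariate-adjusted test of zero average treatment effect. We ask how far it can be improved toward the guarantee of Fisher's exact test, which holds its level conditionally on both margins of the 2×2 table. We consider independent participants, simple randomization, one-sided alternatives, and a null hypothesis that restricts only the average effect. When the relative risk is constant across covariate values, no conditionally exact test is more powerful than Fisher's test (randomized at its critical value), at any sample size and however prognostic the covariates. Against local alternatives with a constant odds ratio and risks bounded away from 0 and 1, a conditionally exact test recovers at most half of the information added by covariate adjustment. With a correct logistic working model and bounded regressors, our bound is attained up to a factor of two in type-II error. Any conditionally exact test that never loses to Fisher's test against these local alternatives is asymptotically equivalent to it. An unconditionally exact test can match IF-LOO asymptotically, so the loss is caused by conditioning.

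## 1 Introduction

Whether to condition on the margins of a 2×2 table is a question dating back to Fisher (1934) and Barnard (1947). Fisher's exact test conditions on the arm sizes and on the total number of events. Unconditional tests, such as that of Suissa and Shuster (1985), condition only on the arm sizes. Without covariates, the choice has no first-order effect on power, because the margins say very little about the treatment effect (Plackett, 1977; for recent bounds see arXiv:2612.40759).

Trial statisticians are now encouraged to adjust for baseline covariates, and standardization is a recommended method for binary outcomes (FDA, 2023; Rosenblum and van der Laan, 2010). Its Wald tests can be anti-conservative in small trials (Schnuerch et al., 2026). Lee et al. (2026) proposed the IF-LOO variance estimator and proved it consistent. In their simulations it lowers the type-I error from about 12–18% to 5.5–6.9%. They observe that the Fisher and Suissa–Shuster tests avoid such inflation but forgo the gain from covariates, and they suggest combining exactness with adjustment as future work.

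Some combinations exist. Covariate-adjusted randomization tests are exact for the hypothesis that treatment affects no one (Gail et al., 1988; Rosenbaum, 2002), and studentized versions are asymptotically valid for the average effect (Zhao and Ding, 2021). Sudijono et al. (2026) give finite-sample guarantees for randomization tests under the finite-population average null. The closest work in structure concerns case-control studies. There the outcome margin is fixed by design, and the value of adjusting for an independent covariate depends on disease prevalence (Pirinen et al., 2012; Zhang et al., 2018, 2026). Those papers compare particular procedures within regression models. We are not aware of a bound on all tests that keep Fisher's conditional guarantee for the average effect.

In this paper we prove such bounds. They show that, once covariates are available, conditioning on the margins has a first-order cost. Adjustment exploits the fact that randomization balances the covariates. That balance is a weighted average over participants with and without events, and the weight is the event rate. Conditioning on the margins discards the part of the data that identifies this weight.

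The outline is as follows. Section 2 defines the classes of tests and states the results. Section 3 evaluates the bounds numerically, and Section 4 discusses their scope. Proofs are in Appendix A.

## 2 Methods

We observe independent, identically distributed tuples $O_i=(\mathbf X_i,A_i,Y_i)$, $i=1,\dots,n$, consisting of baseline covariates, a binary treatment and a binary outcome. A *trial law* is a distribution under which $A$ is independent of $\mathbf X$ and $\mathbb P(A=1)=\pi_0$, where $\pi_0\in(0,1)$ is known. Write $p_a=\mathbb P(Y=1\mid A=a)$, so that the average treatment effect is $\theta=p_1-p_0$.

A *null law with event rate* $t\in(0,1)$ is a trial law with $p_1=p_0=t$. Under a null law, treatment may help some participants and harm others. We study power against $\theta>0$; the other direction follows by exchanging the arms. A test $\psi$ is a function of the data with values in $[0,1]$, read as the probability of rejecting. We write $z_\alpha=\Phi^{-1}(1-\alpha)$.

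### 2.1 Standardized Estimator and IF-LOO Test

Fit a logistic working model $\widehat\mu(a,x)$ that contains an intercept and a term for $A$. The standardized estimator is
$$\widehat\theta=\frac1n\sum_{i=1}^n\{\widehat\mu(1,\mathbf X_i)-\widehat\mu(0,\mathbf X_i)\}.$$
Let $\mu^*$ be the limit of the fit, and put $g^*(x)=(1-\pi_0)\mu^*(1,x)+\pi_0\mu^*(0,x)$. The influence function of $\widehat\theta$ can be written as
$$\varphi(O)=\left(\frac A{\pi_0}-\frac{1-A}{1-\pi_0}\right)\{Y-g^*(\mathbf X)\}-\theta .$$

The IF-LOO estimator is $\widehat\sigma^2=n^{-2}\sum_i\widehat\varphi_{-i}(O_i)^2$. Here $\widehat\varphi_{-i}$ replaces $\theta$ by $\widehat\theta$ and $\mu^*$ by the fit that omits participant $i$. The *IF-LOO test* rejects when $\widehat\theta/\widehat\sigma>z_\alpha$. Under Condition 3 of Appendix A.1,
$$\sqrt n(\widehat\theta-\theta)=n^{-1/2}\sum_i\varphi(O_i)+o_p(1),\qquad n\widehat\sigma^2\xrightarrow{p}\mathbb V_0=\mathbb E\varphi^2. \tag{1}$$
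The first statement is due to Rosenblum and van der Laan (2010), and the second is Theorem 1 of Lee et al. (2026).

### 2.2 Exact and Conditionally Exact Tests

Let $M=(\sum_iA_i,\sum_iY_i)$ denote the margins, and let $K=\sum_iA_iY_i$. We call a test

- *exact* if $\mathbb E\psi\le\alpha$ under every null law;
- *conditionally exact at rate $t$* if $\mathbb E[\psi\mid M]\le\alpha$, for every value of $M$, under every null law with event rate $t$;
- *conditionally exact* if it is conditionally exact at every rate $t\in(0,1)$.

Under a null law, $A$ and $Y$ are independent, so $K$ is hypergeometric given $M$. By *Fisher's test* $\psi_F$ we mean the test that rejects for large $K$, randomized at the critical value to have conditional size $\alpha$ (Tocher, 1950). It is conditionally exact.

Let $F_{ay}$ be the law of $\mathbf X$ given $A=a$ and $Y=y$. We call these the *cell laws*. The signed measure $D_y=F_{1y}-F_{0y}$ is the covariate imbalance among participants with outcome $y$. Under a null law with event rate $t$, independence of $A$ and $\mathbf X$ is equivalent to
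$$tD_1+(1-t)D_0=0. \tag{2}$$

> **Example 1 (One binary covariate).** Let $X$ indicate a high-risk stratum. Then $D_y$ reduces to a number $\delta_y$, the difference between arms in the high-risk proportion among those with outcome $y$. An analyst who can estimate $t$ knows that, under the null, $(\delta_0,\delta_1)$ lies on a particular line. A conditionally exact test must be valid for every $t$, and so it can rely only on $\delta_0\delta_1\le0$.

### 2.3 Main Result: Limits on Conditionally Exact Covariate Adjustment

Our first theorem identifies the alternatives against which covariates are of no use to a conditionally exact test.

**Theorem 1.** *Let $Q$ be a trial law with $0<p_0<p_1<1$.*

*(a) Suppose the cell laws of $Q$ satisfy (2) for some $t\in[0,1]$. Then for every $n$, every $\alpha\in(0,1)$ and every conditionally exact test $\psi$,*
$$\mathbb E_Q\psi\le\mathbb E_Q\psi_F .$$
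*This holds in particular if $Q(Y=1\mid A=1,\mathbf X)=r\,Q(Y=1\mid A=0,\mathbf X)$ for a constant $r>1$.*

*(b) Otherwise, there are levels $\alpha_n\to0$ at which some conditionally exact test has power tending to 1 at $Q$, while Fisher's test has power tending to 0.*

Fisher's test is thus uniformly most powerful among conditionally exact tests against all constant relative risks above one. The competing tests may use the covariates in any way, and may even be chosen with knowledge of $Q$.

We next consider a constant odds ratio, which is the form of effect in the main terms logistic model. Fix a law $\mathbb P_0$ under which $A$ is independent of $(\mathbf X,Y)$. Assume that the risk $\mu=\mu(\mathbf X)=\mathbb P_0(Y=1\mid\mathbf X)$ is nonconstant and bounded away from 0 and 1. Put $p=\mathbb E_0\mu$ and $U=(A-\pi_0)/\sqrt{\pi_0(1-\pi_0)}$. For $h>0$, let $Q_{n,h}$ be the trial law with the same covariate distribution and
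$$\operatorname{logit}Q_{n,h}(Y=1\mid A,\mathbf X)=\operatorname{logit}\mu(\mathbf X)+hU/\sqrt n .$$

We say that a sequence of tests has *information* $\mathcal I$ if its power at $Q_{n,h}$ tends to $\Phi(h\sqrt{\mathcal I}-z_\alpha)$ for all $h$. The required sample size is inversely proportional to the information. Define
$$J=\mathbb E_0[\mu(1-\mu)],\qquad I=\frac{J^2}{p(1-p)},\qquad G_y=\mathbb P_0(Y=y)\operatorname{Var}_0(\mu\mid Y=y).$$
Fisher's test has information $I$. The IF-LOO test with a correct working model has information $J$. Appendix A.2 verifies both facts and shows that
$$J=I+G_0+G_1. \tag{3}$$
The gain from adjustment therefore has two parts: $G_1$ comes from participants with events, and $G_0$ from those without. A conditionally exact test can collect at most the smaller part.

**Theorem 2.** *Assume Conditions 1–2 of Appendix A.1, and fix $\alpha\in(0,1)$ and $h>0$.*

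*(a) Suppose each $\psi_n$ is conditionally exact at one fixed rate $t$, and put $\rho=t(1-p)/\{p(1-t)\}$. Then*
$$\limsup_n\mathbb E_{Q_{n,h}}\psi_n\le\Phi\big(h\sqrt{J-\Lambda(\rho)}-z_\alpha\big),$$
*where*
$$\Lambda(\rho)=(\rho-1)^2\min_c\mathbb E_0\!\left[\frac{\mu(1-\mu)(\mu-c)^2}{1-\mu+\rho^2\mu}\right].$$
*The loss $\Lambda(\rho)$ is positive whenever $t\ne p$.*

*(b) If each $\psi_n$ is conditionally exact, then*
$$\liminf_n\mathbb E_{Q_{n,h}}(1-\psi_n)\ \ge\ \beta_C:=\Phi\big(z_\alpha-h\sqrt{J_C}\big),\qquad J_C=I+\min(G_0,G_1).$$

*(c) Fix a logistic working model. There are nonrandomized conditionally exact tests $\psi_n$, not depending on $\mathbb P_0$ or $h$, with the following property. If the working model satisfies Condition 3 and is correct at $\mathbb P_0$, then*
$$\limsup_n\mathbb E_{Q_{n,h}}(1-\psi_n)\le2\beta_C .$$

Parts (b) and (c) bracket the effect size that can be detected. For $\alpha,\beta<1/2$, a limiting type-II error of at most $\beta$ requires $h^2\ge(z_\alpha+z_\beta)^2/J_C$, and it is achieved once $h^2\ge(z_\alpha+z_{\beta/2})^2/J_C$. The ratio of these thresholds tends to one as $\alpha\to0$ or $\beta\to0$. In this sense the constant $J_C$ is sharp.

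The share of the information gain that survives conditioning is at most
$$\frac{J_C-I}{J-I}=\frac{\min(G_0,G_1)}{G_0+G_1}\le\min\Big\{\frac12,\ \sup_x\mu(x)\Big\}. \tag{4}$$
For example, if no participant has a risk above 10%, at most 10% of the gain survives. No change of variance estimator or critical value can therefore make the IF-LOO test conditionally exact while keeping its power.

> **Example 1 (One binary covariate, cont.).** Let the strata have risks $\mu_H$ and $\mu_L$, and let $v=\operatorname{Var}_0(\mu)$. Then
> $$G_1=\frac{v\,\mu_H\mu_L}{p},\qquad G_0=\frac{v(1-\mu_H)(1-\mu_L)}{1-p},\qquad \Lambda(\rho)=\frac{(\rho-1)^2G_0G_1}{G_0+\rho^2G_1}.$$

Even the surviving share has a price. A conditionally exact test that gains at one effect size must lose at arbitrarily small ones.

**Theorem 3.** *Assume Conditions 1–2. Suppose the tests $\psi_n$ are conditionally exact at level $\alpha$, and that for all $h$ in some interval $(0,h_0)$,*
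$$\liminf_n\mathbb E_{Q_{n,h}}\psi_n\ge\Phi(h\sqrt I-z_\alpha).$$
*Then $\mathbb E|\psi_n-\psi_F|\to0$ under $\mathbb P_0$ and under $Q_{n,h}$ for every $h>0$.*

### 2.4 Comparison with Unconditional Exactness

Exactness alone has no first-order cost. This is to be expected from Romano and Wolf (2000), who construct exact and efficient intervals for a bounded mean. We record the version needed for comparison.

**Proposition 1.** *Fix a logistic working model. There are nonrandomized exact tests $\psi_n$ with the following property. At every null law satisfying Condition 3, and along all contiguous alternatives, $\psi_n$ agrees with the IF-LOO test with probability tending to one.*

The gap between the two guarantees can be arbitrarily large. Consider the local alternatives with risk $\mu(\mathbf X)(1+hU/\sqrt n)$, which have a constant relative risk. By Theorem 1, Fisher's test is the best conditionally exact test. If the working model satisfies Condition 3 and is correct at $\mathbb P_0$, Fisher's test asymptotically needs $p(1-p)/J$ times as many participants as the exact test of Proposition 1 (Appendix A.6). This factor is unbounded as the covariates become more prognostic.

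## 3 Numerical Studies

### 3.1 Setup

We evaluate the bounds in Example 1 for three scenarios, specified in Appendix B. The first two have the placebo rates used by Lee et al. (2026), 2.5% and 25%. The third has a rate of 50%. All entries are large-sample quantities computed from the formulas above; no simulation is involved.

### 3.2 Results

**Table 1.** Information relative to Fisher's test under a constant odds ratio.

| Event rate | IF-LOO, $J/I$ | Conditionally exact bound, $J_C/I$ | Share of gain retained |
|---|---|---|---|
| 2.5% | 1.21 | 1.03 | 15% |
| 25% | 1.39 | 1.13 | 33% |
| 50% | 1.56 | 1.28 | 50% |

The retained share is smallest in the rare-event scenario, where an exact test is most wanted. Table 2 shows that the loss in this scenario does not depend on requiring validity at event rates near one.

**Table 2.** Bound on the share of gain retained when $p=2.5\%$ and conditional exactness is required only at one rate $t$.

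| $t$ | 5% | 10% | 25% | 50% | $t\to1$ |
|---|---|---|---|---|---|
| $1-\Lambda(\rho)/(G_0+G_1)$ | 90% | 61% | 30% | 20% | 15% |

## 4 Discussion

Without covariates, conditional and unconditional exact tests have the same large-sample power. With prognostic covariates they do not. The guarantee of Suissa and Shuster is compatible with the full efficiency of standardization, and that of Fisher is not.

Our bounds use null laws under which the observed number of events would be unlikely. A conditional guarantee covers those laws by definition, whereas unconditional methods may discount them, as in Berger and Boos (1994).

These laws also have a practical meaning. Suppose that participants drop out with a probability depending only on their outcome, and that those without events are $\rho$ times as likely to remain as those with events. Fisher's test remains exact on the complete cases. The proof of Theorem 2(a) uses only validity under this form of dropout, with $\mathbb P_0$ describing the complete cases and $n$ their number. The same bound therefore applies to any test of the complete cases that has this robustness, whether or not it conditions on the margins.

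The results have several limits. They concern the super-population average effect, and they do not restrict tests that need only be exact when treatment affects no one. Theorems 2 and 3 keep the event rate fixed as $n$ grows, and the bound of one half is for a constant odds ratio. At a fixed level we determine the optimal type-II error only up to a factor of two. Finally, the tests in Theorem 2(c) and Proposition 1 are built to establish what is attainable. They use a worst-case correction that is very conservative in small trials, and we do not propose them for routine use.

## Appendix A: Proofs

### A.1 Conditions

1. *Simple randomization.* The observations are i.i.d. from a trial law with known $\pi_0\in(0,1)$.
2. *Base law.* Under $\mathbb P_0$, $A$ is independent of $(\mathbf X,Y)$. The risk $\mu(\mathbf X)$ is not almost surely constant, and $\eta\le\mu\le1-\eta$ for some $\eta>0$.
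3. *Working model.* The regressors are bounded and include an intercept and $A$. At the law in question, the expected log-likelihood has a unique maximizer.

Under Condition 3, the maximum likelihood estimator is consistent by concavity (Newey and McFadden, 1994, Theorem 2.7). The fitted probabilities then converge uniformly to $\mu^*$ in probability. The working model is *correct at* $\mathbb P_0$ if $\mu^*(a,x)=\mu(x)$.

### A.2 Preliminaries

#### A.2.1 Laws under which a conditionally exact test is valid

Given four probability measures $F=(F_{ay})$ and $p'\in(0,1)$, let $P_{F,p'}$ be the following law. The variables $A$ and $Y$ are independent Bernoulli with means $\pi_0$ and $p'$, and $\mathbf X\mid A,Y\sim F_{AY}$. This need not be a trial law.

**Lemma 1.** *Suppose $F$ satisfies (2) with $t\in(0,1)$ and $\psi$ is conditionally exact at rate $t$. Then $\mathbb E[\psi\mid M]\le\alpha$ under $P_{F,p'}$ for every $p'\in(0,1)$. If $\psi$ is conditionally exact, the conclusion also holds when $F$ satisfies (2) with $t\in\{0,1\}$.*

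*Proof.* Under $P_{F,t}$, the law of $\mathbf X$ given $A=a$ is $tF_{a1}+(1-t)F_{a0}$. By (2) this does not depend on $a$, so $P_{F,t}$ is a null law with event rate $t$. The likelihood ratio of a sample from $P_{F,p'}$ to one from $P_{F,t}$ is a function of $\sum_iY_i$. The two laws therefore give the same conditional distribution of the data given $M$.

Now let $t=1$, so that $D_1=0$. For $c\in(0,1)$, replace $F_{11}$ by $(1-c)F_{11}+cF_{00}$ and $F_{01}$ by $(1-c)F_{01}+cF_{10}$. The new imbalance among events is $-cD_0$, so (2) holds with $t=1/(1+c)$. Each cell law has moved by at most $c$ in total variation, so $\mathbb E[\psi\mid M]$ has changed by at most $nc$. Let $c\to0$. The case $t=0$ is symmetric. ∎

#### A.2.2 Local limits

For a bounded function $s$ with $\mathbb E_0s=0$, write $Z_n(s)=n^{-1/2}\sum_is(O_i)$ and $\|s\|^2=\mathbb E_0s^2$. A sequence of laws $P_n$ has *score* $s$ if, under $\mathbb P_0$,
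$$\log\frac{dP_n^{\,n}}{d\mathbb P_0^{\,n}}=Z_n(s)-\tfrac12\|s\|^2+o_p(1).$$
Such a sequence is contiguous to $\mathbb P_0^{\,n}$. By Taylor expansion, $Q_{n,h}$ has score $hU(Y-\mu)$, and $(1+s/\sqrt n)\mathbb P_0$ has score $s$.

Fix tests $\psi_n$ and finitely many scores. By tightness, every subsequence has a further subsequence along which $(\psi_n,Z_n(\cdot))$ converges in law under $\mathbb P_0$ to some $(\psi,Z(\cdot))$. Here $Z$ is centered Gaussian with covariances $\mathbb E_0[ss']$. Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) gives, along that subsequence and for any sequence with score $s$ in the linear span,
$$\mathbb E_{P_n}\psi_n\to\mathbb E\big[\psi\exp\{Z(s)-\tfrac12\|s\|^2\}\big]. \tag{5}$$

Applying the Neyman–Pearson lemma to two of these Gaussian limits gives the usual two-point bound. If $\psi_n$ has level $\alpha$ along a sequence with score $s'$, then along a sequence with score $s$,
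$$\limsup_n\mathbb E_{P_n}\psi_n\le\Phi(\|s-s'\|-z_\alpha). \tag{6}$$

#### A.2.3 Decomposition of the score

Let $\bar\mu_y=\mathbb E_0[\mu\mid Y=y]$. Then
$$G_1=\min_c\mathbb E_0[\mu(\mu-c)^2],\qquad G_0=\min_c\mathbb E_0[(1-\mu)(\mu-c)^2]. \tag{7}$$
Both are positive under Condition 2. With $m=\sup_x\mu(x)$, (7) gives $G_1\le m\operatorname{Var}_0\mu$ and $G_0\ge(1-m)\operatorname{Var}_0\mu$. Hence $G_1/(G_0+G_1)\le m$, which proves the inequality in (4).

Define
$$s_*=\frac{U(Y-p)}{\sqrt{p(1-p)}},\qquad s_y=\frac{U\,1\{Y=y\}(\bar\mu_y-\mu)}{\sqrt{G_y}},\quad y=0,1.$$
These three scores are orthonormal. Since $1-\bar\mu_1=J/p$ and $\bar\mu_0=J/(1-p)$, we have $Y-\bar\mu_Y=J(Y-p)/\{p(1-p)\}$. Therefore
$$U(Y-\mu)=\sqrt I\,s_*+\sqrt{G_0}\,s_0+\sqrt{G_1}\,s_1. \tag{8}$$
Taking squared norms gives (3).

Under $\mathbb P_0$,
$$K-n^{-1}\sum_iA_i\sum_iY_i=\sum_i(A_i-\pi_0)(Y_i-p)+O_p(1),$$
and the conditional variance of $K$, divided by $n$, tends to $\pi_0(1-\pi_0)p(1-p)$. By the central limit theorem for the hypergeometric distribution, Fisher's one-sided p-value $q_*$ satisfies
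$$\Phi^{-1}(1-q_*)=Z_n(s_*)+o_p(1),\qquad \psi_F-1\{Z_n(s_*)>z_\alpha\}\xrightarrow{p}0. \tag{9}$$
With a correct working model, (1) gives $\widehat\theta/\widehat\sigma=Z_n(U(Y-\mu))/\sqrt J+o_p(1)$. By (5) and (8), Fisher's test and the IF-LOO test have information $I$ and $J$, respectively.

#### A.2.4 An exact two-sample p-value

Consider two independent i.i.d. samples with values in $[-1,1]$. Let their sizes be $k_1,k_2$, their sample means $\bar R_1,\bar R_2$, and their sample variances $v_1,v_2$ (with divisors $k_1,k_2$). Put $k=\min(k_1,k_2)$. Define
$$T=\frac{\bar R_1-\bar R_2}{\sqrt{v_1/k_1+v_2/k_2}}$$
if $k\ge1$ and $\min(v_1,v_2)\ge k^{-1/4}$, and $T=-\infty$ otherwise.

Let $\epsilon(k_1,k_2)\ge0$ be the supremum of $\mathbb P(T\ge x)-\{1-\Phi(x)\}$. The supremum is over real $x$ and over pairs of distributions on $[-1,1]$ whose first mean is at most the second. Put
$$q=\min\{1,\ 1-\Phi(T)+\epsilon(k_1,k_2)\}.$$

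**Lemma 2.** *If the first mean is at most the second, then $\mathbb P(q\le u)\le u$ for all $u\in(0,1)$. Moreover, $\epsilon(k_1,k_2)\to0$ as $k\to\infty$.*

*Proof.* The event $q\le u$ is empty if $u\le\epsilon$. Otherwise it is the event $T\ge x$, where $1-\Phi(x)=u-\epsilon$. Its probability is at most $u$ by the definition of $\epsilon$.

For the second claim, take any sequence of sizes with $k\to\infty$ and any sequence of admissible distributions, with variances $\sigma_1^2,\sigma_2^2$. Chebyshev's inequality gives $v_j-\sigma_j^2=O_p(k^{-1/2})$. After passing to a subsequence, one of two cases holds throughout.

If $\min_j\sigma_j^2<k^{-1/4}/2$, then $T=-\infty$ with probability tending to one.

Otherwise $v_j/\sigma_j^2\to1$ in probability. Each centered summand of the standardized difference in means is bounded by $\max_j2/(\sigma_j\sqrt{k_j})=O(k^{-3/8})$. By the Lindeberg theorem and Slutsky's lemma, the distribution function of the centered, studentized difference converges uniformly to $\Phi$. This statistic is at least $T$, because the difference in true means is nonpositive.

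In both cases, $\limsup\,\sup_x[\mathbb P(T\ge x)-\{1-\Phi(x)\}]\le0$. ∎

### A.3 Proof of Theorem 1

#### Part (a)

Let $F$ be the cell laws of $Q$, and let $P=P_{F,1/2}$. By Lemma 1, $\mathbb E_P[\psi\mid M]\le\alpha$. Since $Q$ and $P$ have the same cell laws, their likelihood ratio does not involve the covariates:
$$\frac{dQ^n}{dP^n}=c(M)\left\{\frac{p_1(1-p_0)}{p_0(1-p_1)}\right\}^K$$
for a positive function $c$. This ratio is increasing in $K$, and $\mathbb E_P[\psi_F\mid M]=\alpha$. The Neyman–Pearson lemma, applied given $M$, yields $\mathbb E_Q[\psi\mid M]\le\mathbb E_Q[\psi_F\mid M]$. Averaging over $M$ proves the inequality.

The density of $F_{a1}$ with respect to the covariate law $Q_X$ is $Q(Y=1\mid A=a,\mathbf X)/p_a$. Under a constant relative risk it does not depend on $a$. Hence $D_1=0$, and (2) holds with $t=1$.

#### Part (b)

Under $Q$, each $D_y$ has a bounded density $d_y$ with respect to $Q_X$. By assumption, the segment joining $d_0$ and $d_1$ in $L_2(Q_X)$ avoids zero. Its point of smallest norm is a bounded function with positive inner product with both endpoints. Each $D_y$ has total mass zero, so an affine rescaling gives a function $g$ with values in $[0,1]$ such that $\int g\,dD_y>0$ for $y=0,1$ under $Q$.

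Let $\mathbf X_{ayj}$ be the covariates of the $j$th participant in cell $(a,y)$. Let $k_y$ be the smaller of the two cell sizes with outcome $y$. We use betting products of the kind in Waudby-Smith and Ramdas (2024):
$$W_y=\prod_{j=1}^{k_y}\big[1+\lambda\{g(\mathbf X_{1yj})-g(\mathbf X_{0yj})\}\big].$$
Choose $\lambda\in(0,1)$ so small that the logarithm of a factor has positive expectation under $Q$ for both $y$. Let $H_M$ be the hypergeometric probability function of $K$ given $M$. The test rejects when
$$W:=\frac{\min(W_0,W_1)}{(n+1)H_M(K)}\ge\frac1\alpha .$$

*Validity.* Under any null law, (2) implies that $\int g\,dD_y\le0$ for some $y$. For that $y$, the expectation of $W_y$ given all the $(A_i,Y_i)$ is $(1+\lambda\int g\,dD_y)^{k_y}\le1$. Also $\mathbb E[1/H_M(K)\mid M]\le n+1$, since $K$ takes at most $n+1$ values. Thus $\mathbb E[W\mid M]\le1$, and Markov's inequality gives conditional exactness.

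*Power.* Under $Q$, Stirling's formula gives $-n^{-1}\log H_M(K)\to\gamma$ in probability, where $\gamma>0$ is the mutual information of $A$ and $Y$. By the law of large numbers, $n^{-1}\log\min(W_0,W_1)$ tends to a positive constant $2\xi$. Take $\alpha_n=e^{-n(\gamma+\xi)}$. Then $n^{-1}\log W\to\gamma+2\xi$, so our test has power tending to one. Fisher's test has conditional size $\alpha_n$, which forces $\psi_F\le\alpha_n/H_M(K)$. The right side tends to zero in probability. ∎

### A.4 Proof of Theorem 2

#### Part (a)

Let $u(x,y)$ be bounded with $\mathbb E_0[u\mid Y]=0$. For large $n$, define the law
$$P_{n,u}=(1+Uu/\sqrt n)\,\mathbb P_0,$$
which has score $Uu$. Under it, $A$ and $Y$ are independent with means $\pi_0$ and $p$, so it has the form $P_{F,p}$. Up to the common factor $\{n\pi_0(1-\pi_0)\}^{-1/2}$, the densities of $D_1$ and $D_0$ with respect to the covariate law of $\mathbb P_0$ are
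$$\frac{\mu(x)\,u(x,1)}{p}\qquad\text{and}\qquad\frac{\{1-\mu(x)\}\,u(x,0)}{1-p}.$$
Hence (2) holds at rate $t$ whenever
$$\rho\,\mu(x)\,u(x,1)+\{1-\mu(x)\}\,u(x,0)=0. \tag{10}$$
In that case, Lemma 1 shows that $\psi_n$ has level $\alpha$ under $P_{n,u}$.

Put
$$w=\frac{\mu(1-\mu)}{1-\mu+\rho^2\mu},\qquad c=\frac{\mathbb E_0[w\mu]}{\mathbb E_0w},\qquad d=w(\mu-c).$$
Then $\mathbb E_0d=0$ and $\Lambda(\rho)=(\rho-1)^2\mathbb E_0[w(\mu-c)^2]$. This is positive for $\rho\ne1$, because $\mu$ is nonconstant. Choose
$$u(x,1)=\frac{(\rho-1)\,d}{\mu},\qquad u(x,0)=-\frac{\rho(\rho-1)\,d}{1-\mu}.$$
This function is bounded and satisfies (10). It has $\mathbb E_0[u\mid Y]=0$ because $\mathbb E_0d=0$. Direct calculation gives
$$\mathbb E_0u^2=(\rho-1)^2\,\mathbb E_0\!\left[d^2\Big(\frac1\mu+\frac{\rho^2}{1-\mu}\Big)\right]=(\rho-1)^2\,\mathbb E_0\!\left[\frac{d^2}{w}\right]=\Lambda(\rho)$$
and
$$\mathbb E_0[u(Y-\mu)]=(\rho-1)\,\mathbb E_0[d(1-\mu+\rho\mu)]=(\rho-1)^2\,\mathbb E_0[d\mu]=\Lambda(\rho).$$
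Therefore $\|U(Y-\mu)-Uu\|^2=J-\Lambda(\rho)$. Apply (6) to $Q_{n,h}$ and $P_{n,hu}$.

#### Part (b)

Part (a) now holds for every $\rho\in(0,\infty)$. The weight $(\rho-1)^2w$ tends uniformly to $\mu$ as $\rho\to0$, and to $1-\mu$ as $\rho\to\infty$. By (7), $\Lambda(\rho)$ tends to $G_1$ and $G_0$, respectively. By (3), $J-\max(G_0,G_1)=J_C$.

#### Part (c)

*Construction.* We use an intersection–union test (Berger, 1982) of two inverse-normal combinations of p-values (Lehmacher and Wassmer, 1999).

Call the first $\lfloor\sqrt n\rfloor$ participants the pilot. Fit the working model to the pilot, and form $\tilde g$ from that fit in the way $g^*$ is formed from $\mu^*$. Take $\tilde g=1/2$ if there is no unique fit. Compute $\tilde I,\tilde G_0,\tilde G_1$ from the definition of $I$ and from (7), using $\tilde g$ in place of $\mu$ and the pilot's empirical covariate distribution. If any of the three is not positive, set all three to one.

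Among the remaining participants, let $q_*$ be Fisher's one-sided p-value. Let $q_y$ be the p-value of Lemma 2 for the values $\tilde g(\mathbf X_i)$, with cell $(0,y)$ as the first sample and cell $(1,y)$ as the second. Put
$$T_y=\frac{\sqrt{\tilde I}\,\Phi^{-1}(1-q_*)+\sqrt{\tilde G_y}\,\Phi^{-1}(1-q_y)}{\sqrt{\tilde I+\tilde G_y}},$$
and reject when $\min(T_0,T_1)>z_\alpha$.

*Validity.* Fix any null law, and condition on the pilot and on $M$. This fixes the weights, the function $\tilde g$ and the margins of the remaining participants. By (2), there is a $y$, determined by the pilot and the law, for which $\int\tilde g\,dD_y\ge0$.

Given also all the $(A_i,Y_i)$, Lemma 2 shows that $\Phi^{-1}(1-q_y)$ is stochastically no larger than a standard normal variable. The variable $\Phi^{-1}(1-q_*)$ is a function of the $(A_i,Y_i)$. Given the pilot and $M$, it too is stochastically no larger than a standard normal variable.

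Write $a,b>0$ for the two normalized weights in $T_y$, so that $a^2+b^2=1$. With $Z$ standard normal and all probabilities conditional on the pilot and $M$,
$$\mathbb P(T_y>z_\alpha)\le\mathbb E\,\Phi\!\left(\frac{a\,\Phi^{-1}(1-q_*)-z_\alpha}{b}\right)\le\mathbb E\,\Phi\!\left(\frac{aZ-z_\alpha}{b}\right)=\alpha .$$
Averaging over the pilot given $M$ proves conditional exactness. This argument does not use the working model.

*Power.* Under $\mathbb P_0$, $\sup_x|\tilde g-\mu|\to0$ in probability, so $\tilde I$ and $\tilde G_y$ are consistent. Omitting the pilot changes each $Z_n(s)$ by $o_p(1)$, so (9) still holds.

The two samples that define $q_y$ have the same covariate law. Replacing $\tilde g$ by $\mu$ therefore changes their difference in means by a term with conditional mean zero and conditional variance $o_p(1/n)$, given the pilot and the cell memberships. Write $P_y=\mathbb P_0(Y=y)$ and $\kappa=\pi_0(1-\pi_0)$. The difference in means equals
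$$\frac1{nP_y\kappa}\sum_i(A_i-\pi_0)1\{Y_i=y\}\{\bar\mu_y-\mu(\mathbf X_i)\}+o_p(n^{-1/2}).$$
Both sample variances tend to $G_y/P_y>0$. The squared standard error is thus $\{1+o_p(1)\}G_y/(nP_y^2\kappa)$, and the variance threshold in Lemma 2 is met with probability tending to one. Since $\epsilon\to0$, it follows that
$$\Phi^{-1}(1-q_y)=Z_n(s_y)+o_p(1).$$

By (8) and Le Cam's third lemma, $T_y$ converges under $Q_{n,h}$ to a normal law with mean $h\sqrt{I+G_y}$ and variance one. A union bound shows that the limiting type-II error is at most
$$\sum_{y=0}^1\Phi\big(z_\alpha-h\sqrt{I+G_y}\big)\le2\beta_C.\qquad∎$$

### A.5 Proof of Theorem 3

The argument differentiates a limiting power function at a corner of the null hypothesis, in the spirit of Hirano and Porter (2012).

Take any subsequence, and a further one along which (5) holds for $s_*,s_0,s_1$. The limit $Z=(Z_*,Z_0,Z_1)$ is standard normal. Define the smooth function
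$$B(v)=\mathbb E\big[\psi\exp(v^\top Z-|v|^2/2)\big],\qquad v\in\mathbb R^3 .$$

For real $b$, the score $bs_y$ has the form $Uu$, where $\mathbb E_0[u\mid Y]=0$ and $u$ vanishes when $Y\ne y$. Under $P_{n,u}$ we then have $D_{1-y}=0$, so (2) holds with $t\in\{0,1\}$. Lemma 1 and (5) give
$$B(0,b,0)\le\alpha,\qquad B(0,0,b)\le\alpha\qquad\text{for all }b\in\mathbb R. \tag{11}$$
By (8) and the hypothesis of the theorem,
$$B\big(h\sqrt I,h\sqrt{G_0},h\sqrt{G_1}\big)\ge\Phi(h\sqrt I-z_\alpha)\qquad\text{for }0<h<h_0. \tag{12}$$

Letting $h\to0$ in (12) and using (11) gives $\mathbb E\psi=B(0)=\alpha$. Both functions of $b$ in (11) therefore have a maximum at zero, so $\mathbb E[\psi Z_0]=\mathbb E[\psi Z_1]=0$. The two sides of (12) agree at $h=0$, and comparing their derivatives there gives
$$\mathbb E[\psi Z_*]\ge\mathbb E[1\{Z_*>z_\alpha\}Z_*].$$
Together with $\mathbb E\psi=\alpha$, this yields
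$$\mathbb E\big[(1\{Z_*>z_\alpha\}-\psi)(Z_*-z_\alpha)\big]\le0 .$$
The integrand is nonnegative, so $\psi=1\{Z_*>z_\alpha\}$ almost surely.

By the continuous mapping theorem and (9), $\mathbb E_0|\psi_n-\psi_F|\to0$ along the further subsequence. The original subsequence was arbitrary, so the convergence holds along the full sequence. Contiguity extends it to $Q_{n,h}$. ∎

### A.6 Proof of Proposition 1 and the Relative Risk Comparison

Form $\tilde g$ from the pilot as in A.4. Among the remaining participants, apply Lemma 2 to the residuals $Y_i-\tilde g(\mathbf X_i)\in[-1,1]$, with the treated arm as the first sample. Reject when $q\le\alpha$. Given the pilot and the treatment assignments, the two samples are independent and i.i.d. Their means differ by $\theta$, because $A$ is independent of $\mathbf X$. The test is therefore exact.

Now fix a null law with event rate $t$ that satisfies Condition 3. The score equations for the intercept and for $A$ give $\mathbb E\mu^*(a,\mathbf X)=t$ for both $a$. Hence $Y-g^*(\mathbf X)$ has mean zero in each arm. It takes both signs, so its variance $\sigma_a^2$ in arm $a$ is positive. Moreover, $\mathbb V_0=\sigma_1^2/\pi_0+\sigma_0^2/(1-\pi_0)$.

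The arms have the same covariate law. As in A.4, replacing $\tilde g$ by $g^*$ changes the difference in means by $o_p(n^{-1/2})$, and the sample variances converge. Therefore
$$\Phi^{-1}(1-q)=(n\mathbb V_0)^{-1/2}\sum_i\varphi(O_i)+o_p(1).$$
By (1), $\widehat\theta/\widehat\sigma$ has the same expansion. The common limit is continuous, so the two decisions agree with probability tending to one. Contiguity transfers this to the alternatives. ∎

Finally, the alternatives with risk $\mu(1+hU/\sqrt n)$ have score $hU(Y-\mu)/(1-\mu)$. Its covariance with $s_*$ is $hp/\sqrt{p(1-p)}$, and its covariance with $U(Y-\mu)/\sqrt J$ is $hp/\sqrt J$. By Le Cam's third lemma, these are the limiting means of the Fisher and IF-LOO statistics. The ratio of their squares gives the sample size factor $p(1-p)/J$ stated in Section 2.4. With two equally likely strata having risks $\eta$ and $1-\eta$, this factor is $1/\{4\eta(1-\eta)\}$, which is unbounded as $\eta\to0$.

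## Appendix B: Data Generating Processes for Numerical Studies

In each scenario, $X\sim\mathrm{Bernoulli}(f)$. The risk is $\mu_H$ when $X=1$ and $\mu_L$ when $X=0$. The formulas in Example 1 follow from the identity
$$\min_c\big\{w_1(\mu_H-c)^2+w_2(\mu_L-c)^2\big\}=\frac{(\mu_H-\mu_L)^2}{1/w_1+1/w_2}.$$

**Table 3.** Scenario parameters and information components.

| $p$ | $f$ | $\mu_H$ | $\mu_L$ | $J$ | $I$ | $G_0$ | $G_1$ |
|---|---|---|---|---|---|---|---|
| 0.025 | 0.05 | 0.31 | 0.01 | 0.020100 | 0.016575 | 0.002995 | 0.000530 |
| 0.25 | 0.30 | 0.60 | 0.10 | 0.1350 | 0.0972 | 0.0252 | 0.0126 |
| 0.50 | 0.50 | 0.80 | 0.20 | 0.1600 | 0.1024 | 0.0288 | 0.0288 |
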